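# The price of predictability in non linear optimal stopping and Reflected BSDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much can be lost when a nonnegative predictable reward may only be stopped at predictable times. The filtration is any filtration on $[0,T]$ with the usual conditions and a trivial initial $\sigma$-field.

The first part attaches to the filtration a nondecreasing, possibly infinite, process $\Lambda$, called its *surprise*, and expresses through $\Lambda$ the pathwise upper envelope of the compensators of all stopping times.

The second part shows that the worst ratio of the ordinary value to the predictable value is exactly $1+\|\Lambda_{T-}\|_\infty$. This holds for the linear expectation and for every $g$-expectation with a subhomogeneous Lipschitz driver. For such drivers, the same constant compares the initial values of the optional and predictable reflected BSDEs. The constant equals $1+\lambda T$ in a Lévy filtration with total jump rate $\lambda$, and it is at least $3/2$ when quasi-left continuity fails before $T$. It is finite if and only if every stopping time has a bounded compensator.

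**Keywords:** optimal stopping, predictable stopping time, non quasi-left continuous filtration, compensator, $g$-expectation, reflected backward stochastic differential equation, prophet inequality.

## 1. Introduction

Backward stochastic differential equations (BSDEs) with a Lipschitz driver $g$ go back to Pardoux and Peng [16]. They define non linear expectations $\mathcal E^g$, and the reflected equations of El Karoui et al. [9] solve the corresponding optimal stopping problems. Grigorova, Imkeller, Ouknine and Quenez [11] extended this link to optional rewards without any regularity.

Bouhadou and Ouknine [3] developed a parallel theory in which rewards and stopping times are predictable and the filtration is not quasi-left continuous. It rests on a predictable $g$-expectation $\mathcal E^{p,g}$. The linear problem belongs to El Karoui's theory [7], for which see also Bank and Besslich [2]. Recently Elmansouri, A. Ouknine and Y. Ouknine [10] unified the two non linear theories by means of Meyer $\sigma$-fields.

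A predictable reward $\xi\ge0$ is admissible in both theories, so it has two values:
$$
v^g(\xi)=\sup_{\tau\in\mathcal T_0}\mathcal E^g_{0,\tau}(\xi_\tau),\qquad v^g_p(\xi)=\sup_{\tau\in\mathcal T^p_0}\mathcal E^{p,g}_{0,\tau}(\xi_\tau).\tag{1.1}
$$
Here $\mathcal T_0$ is the set of stopping times with values in $[0,T]$, and $\mathcal T_0^p$ is the subset of predictable ones. We omit $g$ when $g=0$.

If $\xi$ is bounded and right-continuous, then $v(\xi)=v_p(\xi)$, because $(\tau+1/n)\wedge T$ is predictable. For the irregular rewards of [3] the values may differ. Let a fair coin be revealed at time $1<T$, let $\xi_t=1$ for $t\le1$, and let $\xi_t=2\cdot\mathbf 1_{\{\text{heads}\}}$ for $t>1$. Every predictable time earns $1$. Stopping at time $1$ on tails and waiting on heads earns $3/2$.

It is natural to ask for the best constant $C$ such that $v^g(\xi)\le C\,v_p^g(\xi)$ for all such rewards in a given filtration. We call it the *price of predictability*. Our main result, Theorem 4.1, gives
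$$
C=1+\|\Lambda_{T-}\|_\infty\tag{1.2}
$$
for square integrable nonnegative predictable rewards and every Lipschitz driver satisfying $g(t,cy,cz)\le c\,g(t,y,z)$ for $c\ge1$ and $y\ge0$.

The process $\Lambda$ depends only on the filtered probability space. Its continuous part is the cumulative intensity of all totally inaccessible events. At a predictable time it jumps by one minus the conditional probability of what has just been revealed.

We also find the best constant when the reward is multiplied by a bounded predictable weight, for homogeneous drivers or for weights at least $1$. Among deterministic, time-independent drivers with $g(0,0)\ge0$, our condition on $g$ is necessary for (1.2) to hold for all horizons and filtrations.

Let us situate these results in the literature. The inequality $v_p^g\le v^g$ is immediate; it is an instance of the monotonicity with respect to information discussed in [10]. We know of no earlier computation of the constant in the opposite direction, even for $g=0$. The question is in the spirit of the prophet inequalities of Hill and Kertz [12], although here neither agent sees the future.

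For one fixed stopping time and $g=0$, the relevant quantity is the supremum norm of its compensator. This comes from the classical duality between projections [6]. A related formula for one anticipating random time, in discrete time, is given by Balsubramani [1, Theorem 7.12]. Janson, M'Baye and Protter [14] study another property shared by the compensators of a filtration, namely absolute continuity.

Two further steps are needed here. The first is to maximize the compensator, path by path, over all stopping times. The second is to imitate an arbitrary stopping time by predictable ones when the expectation is neither linear nor convex.

**Organisation of the paper.** Section 2 fixes the notation. Section 3 defines $\Lambda$ and computes the envelope of the compensators. Section 4 proves (1.2) and applies it to reflected BSDEs. Section 5 characterizes the filtrations of finite price and treats bounded rewards. Two auxiliary lemmas are proved in the Appendix.

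## 2. Preliminaries and definitions

Let $(\Omega,\mathcal F,\mathbb F=(\mathcal F_t)_{t\in[0,T]},P)$ satisfy the usual conditions, with $\mathcal F_0$ trivial. Let $W$ be a one-dimensional $\mathbb F$-Brownian motion; it plays no role when $g=0$. We assume neither quasi-left continuity nor separability.

Stopping times take values in $[0,T]\cup\{\infty\}$. Since $\mathcal F_0$ is trivial, each is either a.s. zero or a.s. positive. In the left-limit process $X_-$ we put $X_{0-}=X_0$. Relations between processes or random sets hold up to evanescence. We use the following spaces.

- $\mathcal S^{2,p}_+$ is the set of predictable processes $\xi\ge0$ with $E[\sup_t\xi_t^2]<\infty$.
- $\mathcal S^2$ is the set of càdlàg adapted processes $X$ with $E[\sup_tX_t^2]<\infty$.
- $\mathbb H^2$ is the set of predictable processes $Z$ with $E\int_0^TZ_t^2dt<\infty$.
- $\mathcal M^{2,\perp}$ is the set of square integrable martingales $M$ with $M_0=0$ and $\langle M,W\rangle=0$.

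A *weight* is a bounded nonnegative predictable process. For a stopping time $\tau$, let $N^\tau_t=\mathbf 1_{\{\tau\le t\}}$ and let $A^\tau$ be its compensator. We use the following standard facts; see [6] and [13, Chapter I].

**(F1)** The measure $dA^\tau$ is carried by $[\![0,\tau]\!]$, and $\Delta A^\tau\le1$. If $\tau$ is predictable, then $A^\tau=N^\tau$. If $\tau$ is totally inaccessible, then $A^\tau$ is continuous. If $S$ is predictable and $H\in\mathcal F_S$, the compensator of $\mathbf 1_HN^S$ is $P(H|\mathcal F_{S-})N^S$. Compensation preserves the order of random measures and commutes with the integration of predictable processes.

**(F2)** For every stopping time $\tau$ one can write $N^\tau=N^\sigma+\sum_i\mathbf 1_{\{\tau=S_i\}}N^{S_i}$, where $\sigma$ is totally inaccessible and the $S_i$ are predictable with disjoint graphs.

**(F3)** Let $0<\tau\le T$ and let $h$ be predictable with $h_\tau\in L^2$. Then $\int|h|\,dA^\tau\in L^2$ and $\int_0^\cdot h\,d(N^\tau-A^\tau)\in\mathcal M^{2,\perp}$.

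**(F4)** If $X$ is a semimartingale and $w$ is càdlàg, predictable and of finite variation, then $d(wX)=w\,dX+X_-\,dw$.

**Theorem 2.1 (Section theorem [6]).** *For every predictable set $\Gamma$ and every $\varepsilon>0$, there is a predictable time $S$ with $[\![S]\!]\subset\Gamma$ and $P(S<\infty)\ge P(\exists t:(\omega,t)\in\Gamma)-\varepsilon$.*

**Definition 2.2.** A *Lipschitz driver* is a function $g(\omega,t,y,z)$, predictable in $(\omega,t)$ and Lipschitz in $(y,z)\in\mathbb R^2$ with a deterministic constant $L$, such that $g(\cdot,0,0)\in\mathbb H^2$. It is *subhomogeneous* if
$$
g(t,cy,cz)\le c\,g(t,y,z)\qquad\text{for all }c\ge1,\ y\ge0,\ z\in\mathbb R .
$$
It is *homogeneous* if equality holds for all $c\ge0$, $y\ge0$ and $z\in\mathbb R$.

A subhomogeneous driver satisfies $g(t,0,0)\ge0$. Homogeneous drivers are subhomogeneous, and so are concave drivers with $g(t,0,0)\ge0$. Up to sign conventions, this is the condition behind star-shaped risk measures [5, 15].

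For $\tau\in\mathcal T_0$ and $\eta\in L^2(\mathcal F_\tau)$, the BSDE
$$
dX_t=-\mathbf 1_{\{t<\tau\}}g(t,X_t,Z_t)dt+Z_tdW_t+dM_t,\qquad X_T=\eta,\tag{2.1}
$$
has a unique solution in $\mathcal S^2\times\mathbb H^2\times\mathcal M^{2,\perp}$. After $\tau$ one has $X=\eta$ and $Z=0$; see [8] and [10, Proposition 2.10]. We write $\mathcal E^g_{t,\tau}(\eta)=X_t$.

**Remark 2.3.** Let $\tau$ be predictable and $\eta\in L^2(\mathcal F_{\tau-})$. Then $\Delta M_\tau=\eta-X_{\tau-}$ is $\mathcal F_{\tau-}$-measurable, hence zero. So $(X_-,Z,M)$ solves the predictable BSDE of [3], in which $M_-$ replaces $M$. Thus $\mathcal E^{p,g}_{t,\tau}(\eta)=X_{t-}$, and both suprema in (1.1) can be written with $\mathcal E^g_{0,\tau}$.

**Definition 2.4.** A process $X\in\mathcal S^2$ has *$g$-drift $K$ on $[\![0,\sigma]\!]$* if, on this interval,
$$
dX_t=-g(t,X_t,Z_t)dt+Z_tdW_t+dM_t+dK_t .
$$
Here $Z\in\mathbb H^2$, $M\in\mathcal M^{2,\perp}$, and $K$ is càdlàg and adapted with square integrable total variation.

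The next lemma is the usual linearization of BSDEs. Its proof is recalled in the Appendix.

**Lemma 2.5.** *Let $\sigma\in\mathcal T_0$, let $X$ have $g$-drift $K$ on $[\![0,\sigma]\!]$, and let $\eta\in L^2(\mathcal F_\sigma)$. There is a continuous adapted process $G>0$, with $G_0=1$, $e^{-Lt}\le E[G_t]\le e^{Lt}$ and $\|\sup_tG_t\|_2\le\kappa=\kappa(L,T)$, such that for all stopping times $S\le\sigma$,*
$$
G_S\big(\mathcal E^g_{S,\sigma}(\eta)-X_S\big)=E\Big[G_\sigma(\eta-X_\sigma)+\int_{]S,\sigma]}G\,dK\,\Big|\,\mathcal F_S\Big].\tag{2.2}
$$
*If $\sigma$ is predictable, there is also such a process $G$ with*
$$
\mathcal E^g_{0,\sigma}(\eta)-X_0=E\Big[G_\sigma(\eta-X_{\sigma-})+\int_{]0,\sigma[}G\,dK\Big].\tag{2.3}
$$

In particular $\mathcal E^g(\eta)$ is nondecreasing in $\eta$ and in $g$. It is nonnegative when $\eta\ge0$ and $g(\cdot,0,0)\ge0$.

## 3. Compensators of stopping times in a general filtration

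We build $\Lambda$ from finite pieces of the information carried by $\mathbb F$.

**Definition 3.1.** A *scheme* $\alpha$ consists of:

- finitely many totally inaccessible times $\sigma_j$ with disjoint graphs;
- finitely many predictable times $S_i$ with disjoint graphs;
- for each $i$, a finite partition $\pi_i$ of $\Omega$ into sets of $\mathcal F_{S_i}$.

Its surprise is the adapted nondecreasing process
$$
\Lambda^\alpha=\sum_jA^{\sigma_j}+\sum_i\sum_{H\in\pi_i}\mathbf 1_H\big(1-P(H|\mathcal F_{S_i-})\big)N^{S_i}.
$$

The measures $d\Lambda^\alpha$ are directed upwards. Indeed, given two schemes, write the union of their totally inaccessible graphs as a disjoint union. Cut their predictable graphs into disjoint predictable pieces, and use the common refinement of the partitions on the pieces shared by both schemes. Cutting does not change the conditional probabilities, and refining can only decrease the conditional probability of the cell that occurs.

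Let $u$ be a weight. The processes $t\mapsto\int_{[0,t[}u\,d\Lambda^\alpha$ are nondecreasing and left-continuous. Choose schemes $\alpha_n$, with $d\Lambda^{\alpha_n}$ increasing, which realize the essential supremum at every rational $t$. By left-continuity, the limit along $(\alpha_n)$ is the least upper bound of the whole family.

**Definition 3.2 (Surprise).** We denote this least upper bound by $\int_{[0,t[}u\,d\Lambda$. It is a predictable process with values in $[0,\infty]$. For $u=1$ we write it $\Lambda_{t-}$. We set
$$
\Phi_t(u)=u_t+\int_{[0,t[}u\,d\Lambda,\qquad C(u)=\Big\|\sup_{t\le T}\Phi_t(u)\Big\|_\infty,\qquad \ell=\|\Lambda_{T-}\|_\infty .
$$
Thus $C(1)=1+\ell$.

**Remark 3.3.** Suppose $\Lambda_{T-}<\infty$ a.s., and take the sequence $(\alpha_n)$ for $u=1$. Then $d\Lambda=\lim_nd\Lambda^{\alpha_n}$ is a finite random measure on $[0,T[$ whose atoms are at most $1$. It dominates every $d\Lambda^\alpha$, since otherwise directedness would produce a larger total mass. The integrals of Definition 3.2 are then ordinary Stieltjes integrals.

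**Theorem 3.4.** *For every weight $u$,*
$$
\operatorname*{ess\,sup}_{\tau\in\mathcal T_0}\int_{[0,T]}u\,dA^\tau=\sup_{t\le T}\Phi_t(u)\quad\text{a.s.}
$$
*In particular $\operatorname*{ess\,sup}_{\tau\in\mathcal T_0}A^\tau_T=1+\Lambda_{T-}$ a.s.*

We first prove two lemmas. Let $\Theta$ denote the essential supremum on the left.

**Lemma 3.5.** *Let $\tau\in\mathcal T_0$. Almost surely, $u_t+\int_{[0,t[}u\,dA^\tau\le\Phi_t(u)$ for all $t\le\tau$.*

*Proof.* By (F1) and (F2),
$$
A^\tau=A^\sigma+\sum_iP(\tau=S_i|\mathcal F_{S_i-})N^{S_i}.
$$
Let $\alpha_n$ consist of $\sigma$ and of $S_1,\dots,S_n$, with the partitions $\pi_i=\{\{\tau=S_i\},\{\tau\ne S_i\}\}$. On $\{S_i<\tau\}$ the cell that occurs is $\{\tau\ne S_i\}$. There the jump of $\Lambda^{\alpha_n}$ at $S_i$ equals $P(\tau=S_i|\mathcal F_{S_i-})$. Hence $d\Lambda^{\alpha_n}$ increases to $dA^\tau$ on $[\![0,\tau[\![$. $\square$

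**Lemma 3.6.** *For every $R\in\mathcal T_0^p$, we have $\Theta\ge\Phi_R(u)$ a.s.*

*Proof.* Fix a scheme $\alpha$. We guess its outcome, and stop at $R$ unless the guess has been refuted earlier.

A *guess* consists of a finite union $J$ of open intervals with rational endpoints, and of one cell $H_i\in\pi_i$ for each $i$. There are countably many guesses. Given one, put
$$
dN=\mathbf 1_{J^c}\sum_jdN^{\sigma_j}+\sum_i\mathbf 1_{H_i^c}\,dN^{S_i}.
$$
All the graphs involved are disjoint, so $N$ has jumps of size one. Its compensator is given by
$$
d\widehat N=\mathbf 1_{J^c}\sum_jdA^{\sigma_j}+\sum_i\big(1-P(H_i|\mathcal F_{S_i-})\big)dN^{S_i}.
$$
Let $\rho$ be the first jump time of $N$, and let $\tau=\rho\wedge R$. Then
$$
dN^\tau=\mathbf 1_{[\![0,\rho]\!]}\big(\mathbf 1_{[\![0,R[\![}\,dN+dN^R\big).
$$
Both indicators and $N^R$ are predictable. So $dA^\tau$ is given by the same formula with $\widehat N$ in place of $N$. It follows that
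$$
\Theta\ge u_R+\int_{[0,R[}u\,d\widehat N\qquad\text{a.s. on }\{\rho=\infty\}.\tag{3.1}
$$

Outside one null set, (3.1) holds for all guesses at once. Fix $\omega$ outside this set. Take for $H_i$ the cell containing $\omega$, and let $J$ decrease to the finite set of those $\sigma_j(\omega)$ which are finite. For each of these guesses, $\rho(\omega)=\infty$. Since the $A^{\sigma_j}$ are continuous, $d\widehat N(\omega)$ increases to $d\Lambda^\alpha(\omega)$. Therefore
$$
\Theta\ge u_R+\int_{[0,R[}u\,d\Lambda^\alpha\quad\text{a.s.}
$$
It remains to let $\alpha$ run through the sequence defining $\Phi(u)$. $\square$

*Proof of Theorem 3.4.* By (F1) and Lemma 3.5,
$$
\int_{[0,T]}u\,dA^\tau\le u_\tau+\int_{[0,\tau[}u\,dA^\tau\le\Phi_\tau(u).
$$
Thus $\Theta\le\sup_t\Phi_t(u)$.

Conversely, let $q$ be rational and $\varepsilon>0$. Apply Theorem 2.1 to the predictable set $\{\Phi(u)>q\}$, and apply Lemma 3.6 to $R=S\wedge T$, where $S$ is the resulting time. This gives $P(\sup_t\Phi_t(u)>q\ge\Theta)\le\varepsilon$. As $q$ and $\varepsilon$ are arbitrary, the theorem follows. $\square$

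**Corollary 3.7.**

(i) *$\ell=0$ if and only if $\mathcal T_0=\mathcal T_0^p$.*

(ii) *Suppose that quasi-left continuity fails before $T$: there are a predictable time $S$ and a set $H\in\mathcal F_S\setminus\mathcal F_{S-}$ contained in $\{S<T\}$. Then $\ell\ge1/2$.*

*Proof.* (i) Let $\ell=0$ and $\tau\in\mathcal T_0$. By Lemma 3.5, $dA^\tau$ is carried by $[\![\tau]\!]$. Its mass is at most $1$ and has mean $1$. So $A^\tau=N^\tau$, and $\tau$ is predictable. The converse follows from Theorem 3.4.

(ii) Let $q=P(H|\mathcal F_{S-})$. Then $P(0<q<1)>0$. Hence one of the events $H\cap\{0<q\le\frac12\}$ and $H^c\cap\{\frac12<q<1\}$ has positive probability. On both of them $S<T$, and the scheme formed by $S$ and $\{H,H^c\}$ has a jump of at least $1/2$ at $S$. $\square$

### 3.1. Computation of the surprise

Let $\mu$ be an integer-valued random measure on $]0,T]\times\mathbb R^d$, in the sense of [13, Chapter II], with compensator $\nu$. Let $\beta_t$ be its mark at time $t$, with $\beta_t=\partial$ if there is none. Put
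$$
a_t=\nu(\{t\}\times\mathbb R^d),\qquad Q_t=\nu(\{t\}\times\cdot)+(1-a_t)\delta_\partial .
$$
At a predictable time $S$, $Q_S$ is the conditional law of $\beta_S$ given $\mathcal F_{S-}$.

**Proposition 3.8.** *Suppose that every martingale is the sum of a continuous local martingale and a stochastic integral with respect to $\mu-\nu$. Then the integrals of Definition 3.2 are the integrals with respect to*
$$
d\Lambda=\mathbf 1_{\{a_t=0\}}\,\nu(dt\times\mathbb R^d)+\sum_{s:\,a_s>0}\big(1-Q_s(\{\beta_s\})\big)\delta_s.\tag{3.2}
$$

*Proof.* The set $\{a>0\}$ is a countable disjoint union of predictable graphs $[\![S_i]\!]$. The set $\{\beta\ne\partial,\ a=0\}$ is a countable disjoint union of totally inaccessible graphs $[\![\sigma_j]\!]$. The first term of (3.2) equals $\sum_jdA^{\sigma_j}$.

By assumption, the jumps of a martingale have the form $h(\omega,t,\beta_t)$, where $h$ is a predictable function. They vanish on $\{\beta=\partial,\ a=0\}$.

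If $\sigma$ is totally inaccessible, apply this to $N^\sigma-A^\sigma$. We get $[\![\sigma]\!]\subset\bigcup_j[\![\sigma_j]\!]$.

If $S$ is predictable and $H\in\mathcal F_S$, apply it to $(\mathbf 1_H-P(H|\mathcal F_{S-}))N^S$. We get that $H\cap\{S<\infty\}$ belongs to $\mathcal F_{S-}\vee\sigma(\beta_S)$. Hence $P(H|\mathcal F_{S-})\ge Q_S(\{\beta_S\})$ on this event, and the right-hand side is a.s. $1$ where $a_S=0$.

Thus (3.2) dominates every $d\Lambda^\alpha$. Conversely, take refining finite Borel partitions of $\mathbb R^d\cup\{\partial\}$ which separate points. Let $\alpha_n$ consist of the $\sigma_j$ and $S_i$ with $i,j\le n$, where $\pi_i$ is the preimage of the $n$-th partition under $\beta_{S_i}$. Then $d\Lambda^{\alpha_n}$ increases to (3.2). $\square$

**Example 3.9.** The hypothesis holds in the natural filtration of a semimartingale with independent increments [13, Theorem III.4.34].

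(a) For a Lévy process with Lévy measure $\Pi$, we get $\ell=T\,\Pi(\mathbb R^d)\in[0,\infty]$.

(b) For $W$ and an independent Poisson process with deterministic intensity $\lambda(t)$, we get $\ell=\int_0^T\lambda(t)dt$.

(c) Add to the Brownian filtration $n$ independent random variables, independent of $W$ and revealed at distinct fixed times in $]0,T[$. Then $\ell=n$ if their laws are atomless, and $\ell=n/2$ if they are fair coins. So the bound in Corollary 3.7(ii) is attained.

## 4. The two optimal stopping problems with non linear $g$-expectation

**Theorem 4.1.** *Let $g$ be a Lipschitz driver and $u$ a weight. Assume that $g$ is homogeneous, or that $g$ is subhomogeneous and $u\ge1$. If $C(u)<\infty$, then*
$$
v^g(u\xi)\le C(u)\,v^g_p(\xi)\qquad\text{for all }\xi\in\mathcal S^{2,p}_+ .
$$
*Whether or not $C(u)$ is finite, no smaller constant works, even for left-continuous rewards with right limits.*

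*In particular, for every subhomogeneous Lipschitz driver the price of predictability is $1+\ell$.*

The inequality and its sharpness are the subject of two lemmas.

**Lemma 4.2.** *Under the assumptions of Theorem 4.1, let $C(u)<C<\infty$, $\tau\in\mathcal T_0$ and $\xi\in\mathcal S_+^{2,p}$. Then $\mathcal E^g_{0,\tau}(u_\tau\xi_\tau)\le C\,v_p^g(\xi)$.*

*Proof.* If $\tau=0$, use $u_0\le C$ and $0\le\xi_0\le v_p^g(\xi)$. Assume now $\tau>0$, and write $N=N^\tau$ and $A=A^\tau$.

*Step 1: a threshold process.* Put $w_t=C-\int_{]0,t]}u\,dA$. This process is predictable. By Theorem 3.4 and Lemma 3.5,
$$
0<C-C(u)\le w\le C,\qquad w_{t-}\ge u_t\quad\text{for }t\le\tau.\tag{4.1}
$$
Let $(U,Z,M)$ solve (2.1) with $\eta=u_\tau\xi_\tau$. Then $U\ge0$. Define
$$
X=\frac{U}{w}\,\mathbf 1_{[\![0,\tau[\![},\qquad\zeta=\frac Zw .
$$
We have $X_0=U_0/C$, so we must prove that $v_p^g(\xi)\ge X_0$. We do this by stopping as soon as possible in the predictable set $\Gamma=\{\xi\ge X_-\}$.

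*Step 2: the drift of $X$.* Since $wX=U-u_\tau\xi_\tau N$, (F4) gives
$$
w\,dX=dU-u\xi\,d(N-A)+u(X_--\xi)\,dA .
$$
By (F3) and (4.1), the process $\int_0^\cdot w^{-1}\big(dM-u\xi\,d(N-A)\big)$ belongs to $\mathcal M^{2,\perp}$. Therefore $X$ has on $[0,T]$ the $g$-drift
$$
dK=k_t\,dt+\frac uw(X_--\xi)\,dA,
$$
where
$$
k_t=g(t,X_t,\zeta_t)-\mathbf 1_{\{t<\tau\}}\frac{g(t,w_tX_t,w_t\zeta_t)}{w_t}.
$$
The variation of $K$ is square integrable, by (4.1) and the bound $\int u\,dA\le C$.

We claim that $k_t\ge0$ for almost every $t$. For $t>\tau$ we have $k_t=g(t,0,0)\ge0$. For $t<\tau$ and $g$ homogeneous, $k_t=0$. In the other case, $w_t=w_{t-}\ge u_t\ge1$ for almost every $t<\tau$, and subhomogeneity applies.

Since $X_->\xi$ outside $\Gamma$ and $X_-\ge0$ everywhere, we obtain
$$
dK\ge-\mathbf 1_\Gamma\,\frac{u\xi}{w}\,dA.\tag{4.2}
$$

*Step 3: $\Gamma$ contains $[\![T]\!]$.* On $\{\tau<T\}$ we have $X_{T-}=0$. The variable $U_T=u_\tau\xi_\tau$ is $\mathcal F_{T-}$-measurable. Hence $\Delta M_T=\Delta U_T$ is $\mathcal F_{T-}$-measurable, and so it vanishes. On $\{\tau=T\}$, (4.1) then gives $X_{T-}=u_T\xi_T/w_{T-}\le\xi_T$.

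*Step 4: conclusion.* By Lemma 6.1 in the Appendix, there are $\sigma_n\in\mathcal T_0^p$ such that $\xi_{\sigma_n}\ge X_{\sigma_n-}$ and the sets $\Gamma_n=\Gamma\cap[\![0,\sigma_n[\![$ decrease to the empty set. By (2.3), (4.2) and the Cauchy–Schwarz inequality,
$$
\mathcal E^g_{0,\sigma_n}(\xi_{\sigma_n})\ge X_0-\kappa\,\Big\|\int\mathbf 1_{\Gamma_n}\frac{u\xi}w\,dA\Big\|_2 .
$$
The last norm tends to $0$ by dominated convergence. Hence $v_p^g(\xi)\ge X_0$. $\square$

**Lemma 4.3.** *Let $f$ be a homogeneous Lipschitz driver, $u$ a weight, $\tau\in\mathcal T_0$ and $c>0$. Suppose that $H=\{\int_{[0,T]}u\,dA^\tau\ge c\}$ has positive probability, and let $X=\mathcal E^f_{\cdot,T}(\mathbf 1_H)$. Then $X\ge0$, $X_0>0$ and*
$$
\mathcal E^f_{0,\tau}(u_\tau X_{\tau-})\ge c\,X_0 .
$$

*Proof.* The zero process has zero $f$-drift. So (2.2) gives $G_SX_S=E[G_T\mathbf 1_H|\mathcal F_S]$ for all $S\in\mathcal T_0$. Thus $X\ge0$ and $X_0>0$. Since $H\in\mathcal F_\tau$, we also get $X_\tau=0$ on $H^c$.

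If $\tau=0$, then $u_0\ge c$ and the claim is clear. Otherwise write $N=N^\tau$ and $A=A^\tau$, and put
$$
w=\Big(c-\int_{]0,\cdot]}u\,dA\Big)^+,\qquad U=wX+u_\tau X_{\tau-}N .
$$
We have $w_\tau=0$ on $H$ and $X_\tau=0$ on $H^c$. So $U_\tau=u_\tau X_{\tau-}$, while $U_0=cX_0$.

Let $(X,Z,M)$ be the solution of the BSDE defining $X$. By (F4) and homogeneity, on $[\![0,\tau]\!]$,
$$
dU=-f(t,U,wZ)dt+wZ\,dW+\big(w\,dM+uX_-\,d(N-A)\big)+X_-\,(dw+u\,dA).
$$
By (F3), the last term is the $f$-drift of $U$. It is a nonnegative measure, because $x\mapsto(c-x)^++x$ is nondecreasing. Now (2.2) gives $\mathcal E^f_{0,\tau}(U_\tau)\ge U_0$. $\square$

*Proof of Theorem 4.1.* The inequality follows from Lemma 4.2 by letting $C$ decrease to $C(u)$.

For sharpness, let $0<c<C(u)$. By Theorem 3.4 there is $\tau\in\mathcal T_0$ for which the event $H$ of Lemma 4.3 has positive probability. For $r>0$ put
$$
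g_r(t,y,z)=r^{-1}g(t,ry^+,rz).
$$
These drivers have Lipschitz constant $L$. By subhomogeneity they decrease with $r$ and are bounded below by $-L(|y|+|z|)$. Their limit $f$ as $r\to\infty$ is a homogeneous Lipschitz driver. For $\eta\ge0$ the process $\mathcal E^g(r\eta)$ is nonnegative, so scaling and comparison give
$$
\mathcal E^g(r\eta)=r\,\mathcal E^{g_r}(\eta)\ge r\,\mathcal E^f(\eta).\tag{4.3}
$$

Let $X=\mathcal E^f_{\cdot,T}(\mathbf 1_H)$, with Brownian integrand $Z$. Let $X^r=\mathcal E^g_{\cdot,T}(r\mathbf 1_H)$, and take the reward $\xi^r=X^r_-$. It belongs to $\mathcal S_+^{2,p}$ and is left-continuous with right limits.

Since $X^r$ has zero $g$-drift, (2.3) gives $v^g_p(\xi^r)=X_0^r$. By (4.3) we have $\xi^r\ge rX_-$. A second use of (4.3), together with Lemma 4.3, gives
$$
v^g(u\xi^r)\ge r\,\mathcal E^f_{0,\tau}(u_\tau X_{\tau-})\ge rcX_0 .
$$
Finally, $X$ has $g_r$-drift $(g_r-f)(t,X,Z)dt$. By (2.2) and dominated convergence,
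$$
0\le\frac{X^r_0}r-X_0\le\kappa\Big\|\int_0^T(g_r-f)(t,X_t,Z_t)dt\Big\|_2\longrightarrow0 .
$$
As $X_0>0$, we conclude that $\liminf_{r\to\infty}v^g(u\xi^r)/v_p^g(\xi^r)\ge c$. $\square$

**Remark 4.4.** The nearly extremal rewards are $\xi^r_t=\mathcal E^{p,g}_{t,T}(r\mathbf 1_H)$. They are predictable $\mathcal E^{p,g}$-martingales in the sense of [3], and all predictable times earn the same amount from them.

### 4.1. Reflected BSDEs and discounting

Let $\xi\in\mathcal S_+^{2,p}$ have left and right limits. Let $Y^p$ and $Y$ be the first components of the predictable reflected BSDE [3] and of the optional reflected BSDE [11], both with driver $g$ and obstacle $\xi$. For every Lipschitz driver,
$$
Y_0^p=v^g_p(\xi),\qquad Y_0=v^g(\xi).
$$
This is [10, Theorem 7.5], applied to the predictable and to the optional $\sigma$-field. Theorem 4.1 therefore gives the following.

**Corollary 4.5.** *Let $g$ be a subhomogeneous Lipschitz driver. If $\ell<\infty$, then for all such obstacles*
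$$
Y_0^p\le Y_0\le(1+\ell)\,Y_0^p ,
$$
*and the constant is optimal. If $\ell=\infty$, no finite constant works.*

When $\Lambda_{T-}$ is finite but unbounded, a discount factor can replace the constant.

**Corollary 4.6.** *Let $g$ be a homogeneous Lipschitz driver, and suppose $\Lambda_{T-}<\infty$ a.s. Let $\Lambda^c$ be the continuous part of $\Lambda$, and put*
$$
D_t=e^{-\Lambda^c_t}\prod_{s<t}(1-\Delta\Lambda_s).
$$
*Then $v^g(D\xi)\le v_p^g(\xi)$ for all $\xi\in\mathcal S_+^{2,p}$. No other weight $u\ge D$ has this property.*

*Proof.* The exponential formula gives $D_t+\int_{[0,t[}D\,d\Lambda=1$, so $C(D)=1$. If $u\ge D$ has the same property, then $C(u)\le1$ by Theorem 4.1. Hence $1\ge\Phi_t(u)\ge u_t+1-D_t$, that is, $u\le D$. $\square$

### 4.2. Necessity of the condition on the driver

**Proposition 4.7.** *Let $g=g(y,z)$ be deterministic and Lipschitz, with $g(0,0)\ge0$. Suppose that $v^g\le(1+\ell)v_p^g$ on $\mathcal S^{2,p}_+$ for every horizon and every filtration of Example 3.9(b). Then $g$ is subhomogeneous.*

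*Proof.* Fix $c>1$, $\delta>0$, and a square integrable $\eta\ge0$ which is a function of $W_\delta$. For $\varepsilon\in\,]0,1]$ let $T=\delta+\varepsilon$. Let the Poisson intensity be $0$ before $\delta$ and $(c-1)/\varepsilon$ after $\delta$. Then $1+\ell=c$.

Let $\rho$ be the first jump time and $\tau=\rho\wedge T$. Put
$$
m_t=e^{(c-1)(t-\delta)^+/\varepsilon}\,\mathbf 1_{\{t<\rho\}},\qquad m'_t=E[m_{\tau-}|\mathcal F_t].
$$
These martingales are orthogonal to $W$ and bounded by $e^{c-1}$. We have $m_\delta=1$ and
$$
m'_\delta=\int_0^{c-1}e^se^{-s}ds+e^{c-1}e^{-(c-1)}=c .
$$

On $[0,\delta]$, let $X=\mathcal E^g_{\cdot,\delta}(\eta)$ and $U=\mathcal E^g_{\cdot,\delta}(c\eta)$. On $[\delta,T]$, let $X=\eta m$ and $U=\eta m'$. The $g$-drifts of $X$ and $U$ are $\mathbf 1_{\{t>\delta\}}g(X_t,0)dt$ and $\mathbf 1_{\{t>\delta\}}g(U_t,0)dt$. Their variations are $O(\varepsilon)$ in $L^2$.

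Take $\xi=X_-$, so that $\xi_\tau=U_\tau$. Lemma 2.5 gives $v_p^g(\xi)\le X_0+O(\varepsilon)$ and $v^g(\xi)\ge U_0-O(\varepsilon)$. Letting $\varepsilon\to0$, we obtain
$$
\mathcal E^g_{0,\delta}(c\eta)\le c\,\mathcal E^g_{0,\delta}(\eta).\tag{4.4}
$$

We finish with the small-time expansion of Briand et al. [4]. Let $y>0$ and $\eta=(y+zW_\delta)^+$. The process $y+zW$ has $g$-drift $g(y+zW_t,z)dt$, and $\|(y+zW_\delta)^-\|_2=o(\delta)$. So (2.2) gives
$$
\mathcal E^g_{0,\delta}(\eta)=y+\delta g(y,z)+o(\delta).
$$
The same expansion holds at $(cy,cz)$. Letting $\delta\to0$ in (4.4) gives $g(cy,cz)\le c\,g(y,z)$. The case $y=0$ follows by continuity. $\square$

## 5. Some additional results on the price of predictability: the linear case

The predictable Mertens decomposition used in [3] concerns processes of class $(\mathcal D^p)$, meaning that $\{\xi_\tau:\tau\in\mathcal T_0^p\}$ is uniformly integrable. The usual class $(\mathcal D)$ is defined with $\mathcal T_0$. The next theorem says when the two classes agree. In (iii) and (iv), no uniformity in $\tau$ is assumed.

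**Theorem 5.1.** *The following assertions are equivalent.*

(i) *$\ell<\infty$.*

(ii) *Every predictable process of class $(\mathcal D^p)$ is of class $(\mathcal D)$.*

(iii) *$M_{\tau-}$ is integrable for every martingale $(M_t)_{t\in[0,T]}$ and every $\tau\in\mathcal T_0$.*

(iv) *$A^\tau_T\in L^\infty$ for every $\tau\in\mathcal T_0$.*

*Proof.* (i)⇒(ii). By Theorem 4.1 and monotone convergence, $v\le(1+\ell)v_p$ on all nonnegative predictable processes. Apply this to $|\xi|\mathbf 1_{\{|\xi|>n\}}$.

(ii)⇒(iii). The process $M_-$ is of class $(\mathcal D^p)$, since $M_{S-}=E[M_T|\mathcal F_{S-}]$ for $S\in\mathcal T^p_0$.

(iii)⇒(iv). For a martingale $M\ge0$ we have
$$
E[M_{\tau-}]=E\int M_-\,dA^\tau=E[M_TA_T^\tau].
$$
If $A^\tau_T$ is unbounded, this is infinite for some integrable $M_T\ge0$.

(iv)⇒(i). We use a gliding hump argument. Assume (iv) and $\ell=\infty$. Since $dN^\sigma\le dN^{\sigma\wedge T}$, stopping times which may be infinite also have bounded compensators.

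*Step 1.* For all $n\ge1$ and $\varepsilon>0$, there is a stopping time $\sigma$ with $P(\sigma<\infty)\le\varepsilon$ and $P(A^\sigma_T\ge n)>0$.

Indeed, Theorem 3.4 gives $\tau\in\mathcal T_0$ with $P(A_T^\tau\ge n+1/\varepsilon)>0$. Let $\sigma=\tau$ on $\{A^\tau_\tau>1/\varepsilon\}$ and $\sigma=\infty$ elsewhere. Markov's inequality gives $P(\sigma<\infty)\le\varepsilon$. Moreover $dA^\sigma=\mathbf 1_{\{A^\tau>1/\varepsilon\}}dA^\tau$, so $A_T^\sigma\ge A^\tau_T-1/\varepsilon$.

*Step 2.* Using Step 1, choose inductively stopping times $\sigma_n$, with compensators $A^n$, and events $H_n\subset\{A_T^n\ge n\}$ of positive probability, such that for every $k<n$:

- $P(\sigma_n<\infty)\le2^{-n}P(H_k)$;
- the integer part $\lfloor A^k_T\rfloor$ equals a constant $j(k,n)$ on $H_n$.

Each $A^k$ is bounded, so $j(k,\cdot)$ takes finitely many values. A diagonal extraction gives an infinite set $I$ and integers $j_k$ such that $j(k,n)=j_k$ for all $k<n$ in $I$.

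*Step 3.* For $k\in I$, let $\theta_k=\sigma_k$ on $\{\sigma_k<\infty,\ \lfloor A^k_{\sigma_k}\rfloor\ne j_k\}$, and $\theta_k=\infty$ elsewhere. Since $A^k$ is constant after $\sigma_k$, we have $\theta_k=\infty$ on $H_n$ for all $n>k$ in $I$.

Also $dA^{\theta_k}=\mathbf 1_{\{\lfloor A^k\rfloor\ne j_k\}}dA^k$. The jumps of $A^k$ are at most $1$, so the set $\{\lfloor A^k\rfloor=j_k\}$ has $dA^k$-mass at most $2$. Hence $A_T^{\theta_k}\ge A^k_T-2$.

*Step 4.* Let $\tau=T\wedge\inf_{k\in I}\theta_k$. For $n\in I$ we have $dN^\tau\ge\mathbf 1_{[\![0,\tau]\!]}dN^{\theta_n}$, and so $A_T^\tau\ge A^{\theta_n}_\tau$.

The event $H_n\setminus\bigcup_{k>n}\{\sigma_k<\infty\}$ has probability at least $(1-2^{-n})P(H_n)>0$. On it, $\theta_k=\infty$ for all $k\ne n$ in $I$. There $\tau=T\wedge\theta_n$, and thus $A^\tau_T\ge A_T^{\theta_n}\ge n-2$. As $I$ is infinite, $A^\tau_T$ is unbounded. This contradicts (iv). $\square$

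For bounded rewards, a comparison survives even when $\ell=\infty$.

**Proposition 5.2.** *Let $\xi$ be predictable with values in $[0,1]$, and let $x=v_p(\xi)>0$. Then*
$$
v(\xi)\le x\,\big(1+\min\{\ell,\log(1/x)\}\big).
$$
*In the filtration of a Lévy process, equality is attained for every $x\in\,]0,1]$.*

*Proof.* The bound $x(1+\ell)$ is Theorem 4.1. By Theorem 2.1 applied to $\{\xi>s\}$, we have $P(\sup_t\xi_t>s)\le x/s$. Hence
$$
v(\xi)\le E\Big[\sup_t\xi_t\Big]\le\int_0^1\min\{1,x/s\}\,ds=x\big(1+\log(1/x)\big).
$$

In the Lévy case, put $a=\min\{\ell,\log(1/x)\}$. If $a=0$, take $\xi=x$. Otherwise, by Example 3.9(a), there is a Borel set $B$ with $a/T\le\lambda:=\Pi(B)<\infty$. Let $\rho$ be the time of the first jump in $B$, let $t_0=a/\lambda$, and put
$$
M_t=x\,e^{\lambda(t\wedge t_0)}\mathbf 1_{\{t\wedge t_0<\rho\}} .
$$
This is a martingale with values in $[0,1]$. For $\xi=M_-$ we get $v_p(\xi)=x$ and $E[\xi_{\rho\wedge t_0}]=x(1+a)$. $\square$

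**Remark 5.3.** The curve $x(1+\log(1/x))$ is the bound of Hill and Kertz [12] for a prophet who knows the whole path. In a Lévy filtration with $T\,\Pi(\mathbb R^d)\ge1$, the largest value of $v-v_p$ over predictable rewards in $[0,1]$ is therefore $1/e$. In this worst case, reacting at the instant of a jump is worth as much as complete foresight.

## 6. Appendix

The debut of a predictable set need not be predictable, and need not belong to the set. The following standard consequence of the section theorem gets around this.

**Lemma 6.1.** *Let $\Gamma\subset\Omega\times[0,T]$ be a predictable set containing $[\![T]\!]$. There is a nonincreasing sequence $(\sigma_n)$ in $\mathcal T_0^p$ such that $[\![\sigma_n]\!]\subset\Gamma$ and $\bigcap_n\big(\Gamma\cap[\![0,\sigma_n[\![\big)$ is evanescent.*

*Proof.* Let $\theta\le T$ be the debut of $\Gamma$. The predictable set $\Gamma\cap[\![0,\theta]\!]$ is the graph of the stopping time $\theta'$ which equals $\theta$ when $(\omega,\theta(\omega))\in\Gamma$ and $\infty$ otherwise. So $\theta'$ is predictable.

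The predictable set $\Gamma\cap[\![0,\theta+1/n]\!]$ projects onto $\Omega$. By Theorem 2.1 it contains the graph of a predictable time $\rho_n$ with $P(\rho_n=\infty)\le2^{-n}$. Put
$$
\sigma_n=T\wedge\theta'\wedge\rho_1\wedge\dots\wedge\rho_n .
$$
Then $\sigma_n\in\mathcal T_0^p$ and $[\![\sigma_n]\!]\subset\Gamma$. By the Borel–Cantelli lemma, $\sigma_n\downarrow\theta$ outside a null set.

Take $\omega$ outside this null set and $(\omega,t)\in\Gamma$. If $t>\theta(\omega)$, then $\sigma_n(\omega)\le t$ for large $n$. Otherwise $t=\theta'(\omega)=\sigma_n(\omega)$ for all $n$. $\square$

*Proof of Lemma 2.5.* Let $(\bar X,\bar Z,\bar M)$ solve (2.1) with data $(\sigma,\eta)$. There are progressive processes $a$ and $b$, bounded by $L$, such that
$$
g(t,\bar X,\bar Z)-g(t,X,Z)=a(\bar X-X)+b(\bar Z-Z).
$$
Let $dG=G(a\,dt+b\,dW)$ with $G_0=1$. This process has the stated bounds.

Since $\bar M-M$ is orthogonal to $W$, integration by parts shows that $G(\bar X-X)+\int_{]0,\cdot]}G\,dK$ is a local martingale on $[\![0,\sigma]\!]$. Its supremum is integrable by the Cauchy–Schwarz inequality. It is therefore a martingale, and this gives (2.2).

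If $\sigma$ is predictable, so is $\mathbf 1_{[\![0,\sigma[\![}$. The process $X_0+\int_{]0,\cdot]}\mathbf 1_{[\![0,\sigma[\![}\,dX$ then has $g$-drift $\mathbf 1_{[\![0,\sigma[\![}\,dK$ on $[\![0,\sigma]\!]$, and its value at $\sigma$ is $X_{\sigma-}$. Applying (2.2) to it gives (2.3). $\square$

## References

[1] A. Balsubramani, Information on trajectories: martingales and random times, arXiv:2608.20337.

[2] P. Bank and D. Besslich, On Lenglart's theory of Meyer-σ-fields and El Karoui's theory of optimal stopping, arXiv:1810.08485.

[3] S. Bouhadou and Y. Ouknine, Non linear optimal stopping problem and Reflected BSDEs in the predictable setting, arXiv:1811.00695.

[4] P. Briand, F. Coquet, Y. Hu, J. Mémin and S. Peng, A converse comparison theorem for BSDEs and related properties of $g$-expectation, *Electron. Commun. Probab.* 5 (2000).

[5] E. Castagnoli, G. Cattelan, F. Maccheroni, C. Tebaldi and R. Wang, Star-shaped risk measures, arXiv:2103.15790.

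[6] C. Dellacherie and P.-A. Meyer, *Probabilités et potentiel*, Chapters I–IV and V–VIII, Hermann, 1975 and 1980.

[7] N. El Karoui, Les aspects probabilistes du contrôle stochastique, *Lecture Notes in Math.* 876, Springer, 1981.

[8] N. El Karoui and S.-J. Huang, A general result of existence and uniqueness of backward stochastic differential equations, *Pitman Res. Notes Math. Ser.* 364, 1997.

[9] N. El Karoui, C. Kapoudjian, E. Pardoux, S. Peng and M.-C. Quenez, Reflected solutions of backward SDE's, and related obstacle problems for PDE's, *Ann. Probab.* 25 (1997).

[10] B. Elmansouri, A. Ouknine and Y. Ouknine, Reflected backward stochastic differential equations on Meyer σ-fields and nonlinear optimal stopping, arXiv:2612.12983.

[11] M. Grigorova, P. Imkeller, Y. Ouknine and M.-C. Quenez, Optimal stopping with $f$-expectations: the irregular case, *Stochastic Process. Appl.* 130 (2020).

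[12] T. P. Hill and R. P. Kertz, Stop rule inequalities for uniformly bounded sequences of random variables, *Trans. Amer. Math. Soc.* 278 (1983).

[13] J. Jacod and A. N. Shiryaev, *Limit Theorems for Stochastic Processes*, 2nd ed., Springer, 2003.

[14] S. Janson, S. M'Baye and P. Protter, Absolutely continuous compensators, arXiv:1005.3053.

[15] R. J. A. Laeven, E. Rosazza Gianin and M. Zullino, Dynamic return and star-shaped risk measures via BSDEs, arXiv:2307.03447.

[16] E. Pardoux and S. Peng, Adapted solution of a backward stochastic differential equation, *Systems Control Lett.* 14 (1990).
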